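\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\be}{\beta}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\nor}[1]{\|#1\|}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal Rates for Learning the Elastic-Net Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In random-design regression on an infinite and possibly linearly dependent dictionary, the elastic-net estimator converges to a distinguished coefficient vector, the \emph{elastic-net representation} of the regression function. De Mol, De Vito and Rosasco obtained the rate $n^{-a/(2a+2)}$ when the approximation error is of order $\la^a$. This is the rate of ridge regression, and we ask whether the $\ell_1$-term changes it. For weights of order $k^\nu$ we determine the minimax exponent for every $a\in(0,1]$. With constant weights it equals $2a/(6a+3)$ for $a\le 1/2$ and $a/3$ for $a\ge1/2$, so the ridge exponent is sharp only at $a=1/2$. The elastic net attains it with a data-driven parameter and without incoherence or eigenvalue assumptions. The lower bound matches up to a constant for $a\ge1/2$ and up to a factor $\log n$ otherwise. Up to that factor, it already holds for deciding whether one prescribed coefficient is zero. Compared with ridge regression, the $\ell_1$-term thus makes the whole vector easier to learn and a single coefficient harder.
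\end{abstract}

\maketitle

\section{Introduction}

In supervised learning one observes $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with unknown law $P$ and seeks the regression function $f^*(x)=\E[Y\mid X=x]$. For variable selection one also fixes a dictionary $(\varphi_k)_{k\ge1}$ and asks for the coefficients in an expansion $f^*=f_\be=\sum_k\be_k\varphi_k$. Linearly dependent features allow many expansions. The elastic net of Zou and Hastie \cite{ZH} picks out one of them, as De Mol, De Vito and Rosasco showed in \cite{DDR}. We work in the framework of that paper.

\begin{defi}
Given weights $w_k>0$ and $\eps>0$, let $\nor{\be}_{1,w}=\sum_kw_k|\be_k|$ and $p_\eps(\be)=\nor{\be}_{1,w}+\eps\nor{\be}_2^2$. The \emph{elastic-net representation} $\be^\eps$ is the minimizer of $p_\eps$ among the vectors $\be\in\ell_2$ such that $f_\be(X)=f^*(X)$ almost surely.
\end{defi}

\begin{defi}
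For $\la>0$, the elastic-net estimator and its population version are
\[
\be_n^\la=\argmin_{\be\in\ell_2}\ \frac1n\sum_{i=1}^n|Y_i-f_\be(X_i)|^2+\la p_\eps(\be),\qquad
\be^\la=\argmin_{\be\in\ell_2}\ \E|Y-f_\be(X)|^2+\la p_\eps(\be).
\]
\end{defi}

It is proved in \cite{DDR} that the \emph{sample error} $\nor{\be_n^\la-\be^\la}_2$ is at most of order $1/(\la\sqrt n)$. If the \emph{approximation error} satisfies
\begin{equation}\label{approx}
\nor{\be^\la-\be^\eps}_2\le R\la^a\qquad\text{for all }\la>0,
\end{equation}
with $0<a\le1$, a balancing rule then estimates $\be^\eps$ at the rate $n^{-a/(2a+2)}$. The weights do not appear in this rate, which is the one known for ridge regression \cite{SZ}. Our question is whether they should: \emph{under \eqref{approx}, how fast can the elastic-net representation be learned, by any method?}

As far as we know, later work leaves this question open. Combettes, Salzo and Villa \cite{CSV} extend the analysis to more general separable penalties, with a sample error of the same order in the elastic-net case. The rates in \cite{JLS,CHZ} concern deterministic noise. In statistical inverse learning, \cite{BBHR} gives upper bounds for homogeneous penalties, and \cite{RBHR} proves that pure $\ell_1$-regularization is minimax optimal on certain sparsity classes under structural assumptions on the forward operator. For linear methods, Blanchard and M\"ucke \cite{BM} establish the minimax rate $n^{-a/(2a+1+b)}$ when the covariance eigenvalues decay like $k^{-1/b}$. We assume no eigenvalue decay beyond a finite trace, and no form of linear independence.

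Without linear independence, $\be^\eps$ is a nonlinear function of $f^*$. A toy example shows how. On a two-point input space take
\[
\varphi_1=(0,1),\qquad\varphi_2=(1,\tfrac12),\qquad\varphi_3=(-1,\tfrac12),\qquad f^*=(x,1),
\]
with unit weights, $\eps\le1/2$ and $|x|\le1$. Minimizing $p_\eps$ along the line of representations gives $\be^\eps=(1-|x|/2,\ x_+,\ x_-)$, where $x_\pm$ are the positive and negative parts of $x$. The first coefficient computes an absolute value. With many pairs like $\varphi_2,\varphi_3$, it can compute the $\ell_1$-norm of a long vector, a functional known to be hard to estimate \cite{LNS,CL}. For $a<1/2$ this effect determines the minimax exponent.

We now summarize the results. Let $w_k$ be of order $k^\nu$ with $\nu\ge0$, and put
\begin{equation}\label{exponents}
\theta=\frac1{1+2\nu},\qquad
b=\theta\,\min\Big\{\frac{2a+1}{1+\theta},\ 1,\ 2-2a\Big\},\qquad
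r=\frac{a}{2a+1+b}.
\end{equation}
Theorem~\ref{sample} shows that the squared sample error is at most of order $(1+d(\la))/(n\la)$, where $d(\la)$ is an effective number of features. The bound of \cite{DDR} corresponds to $d(\la)=1/\la$. Theorem~\ref{adaptive} deduces that a balancing rule which does not know $a$ attains the rate $n^{-r}$. In view of \cite{BM}, the $\ell_1$-term has the same effect on the rate as an eigenvalue decay $k^{-1/b}$. We have $b<1$, and hence a polynomial improvement on \cite{DDR}, unless $\nu=0$ and $a=1/2$. For constant weights,
\[
r=\frac{2a}{6a+3}\quad(a\le\tfrac12),\qquad r=\frac a3\quad(a\ge\tfrac12).
\]
For growing weights there are three regimes, separated by $a=\theta/2$ and $a=1/2$.

Theorem~\ref{lower} shows that $r$ is the minimax exponent, even if the input distribution is known. For $a\ge1/2$ the lower bound is $cn^{-r}$. For $a<1/2$ it is $cn^{-r}/\log n$, and we do not know whether the logarithm is needed. Moreover, for every $a$, no method can reliably distinguish $\be_1^\eps=0$ from $\be^\eps_1\ge cn^{-r}/\log n$. Deciding on one prescribed variable is therefore essentially as hard as estimating all of them. Finally, if the weights are not bounded away from zero, the rate of \cite{DDR} is optimal for every $a$ (Proposition~\ref{small}).

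Section~\ref{setting} contains the assumptions and the results we quote. The upper bounds are proved in Section~\ref{upper} and the lower bounds in Section~\ref{lowersec}.

\section{Mathematical setting}\label{setting}

\subsection{Assumptions and notation}

The inputs lie in a separable metric space and the outputs in a nonzero real separable Hilbert space with norm $|\cdot|$. The first two assumptions are those of \cite{DDR}, with an explicit bound on the penalty.

\begin{assumption}\label{A1}
The features are measurable and $\sum_k|\varphi_k(x)|^2\le\kappa$ for all $x$.
\end{assumption}

\begin{assumption}\label{A2}
We have $Y=f^*(X)+W$, where $f^*=f_\be$ for some $\be$ with $p_\eps(\be)\le R$, and
\[
\E[W\mid X]=0,\qquad \E\Big[e^{|W|/L}-\frac{|W|}{L}-1\ \Big|\ X\Big]\le\frac{\sigma^2}{2L^2}.
\]
\end{assumption}

We write $\M(a,R)$ for the class of \emph{models}, that is, pairs formed by a dictionary and a law $P$, which satisfy these two assumptions and \eqref{approx}. The third assumption concerns the penalty.

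\begin{assumption}\label{A3}
For some $\nu\ge0$, we have $w_k\ge k^\nu$ for all $k$.
\end{assumption}

The case $w_k\ge ck^\nu$ reduces to this one on dividing the penalty by $c$. This covers the weights $2^{j\nu}$ on the $j$th level of a wavelet basis of $[0,1]$.

Let $\Phi_x\be=f_\be(x)$. Let $\Phi_P$ and $\Phi_n$ map $\be$ to $f_\be$ in the $L^2$-spaces of $P$ and of the empirical measure, whose norms are $\nor{\cdot}_P$ and $\nor{\cdot}_n$. These operators have Hilbert--Schmidt norm at most $\sqrt\kappa$. For fixed $\la$ we put
\[
Q=\Phi_P^*\Phi_P+\eps\la I,\qquad \nor{h}_\la^2=\scal{Qh}{h},\qquad g_\la=f^*-f_{\be^\la}.
\]
The vectors $\be^\eps,\be^\la,\be_n^\la$ exist and are unique \cite{DDR}. Comparing the population functional at $\be^\la$ and at $\be^\eps$ gives
\begin{equation}\label{apriori}
\nor{g_\la}_P^2+\la p_\eps(\be^\la)\le\la R,\qquad
|g_\la(X)|\le\sqrt\kappa\,\nor{\be^\la-\be^\eps}_2\le2\sqrt{\kappa R/\eps}\quad\text{a.s.}
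\end{equation}
By \cite[Lemma 2]{DDR}, a vector $\eta\in\ell_2$ belongs to $\partial p_\eps(\be)$ if and only if
\begin{equation}\label{subgrad}
\eta_k=w_k\operatorname{sgn}\be_k+2\eps\be_k\quad\text{when }\be_k\ne0,\qquad |\eta_k|\le w_k\quad\text{when }\be_k=0.
\end{equation}

\subsection{Probabilistic tools}

We use the following known results. The symbol $\nor{\cdot}_{\psi_1}$ denotes the subexponential Orlicz norm.

\begin{prop}\label{tools}
{\rm(i)} Let $U_1,\dots,U_n$ be i.i.d.\ positive operators on $\ell_2$ with $\E U_1\le I$ and $\Tr U_1\le u$, where $1\le u\le n/16$. Then
\[
\Pb\Big[\Big\|\frac1n\sum_iU_i-\E U_1\Big\|>\frac12\Big]\le16u\,e^{-n/(10u)}.
\]

{\rm(ii)} Let $\xi_1,\dots,\xi_n$, $n\ge2$, be i.i.d.\ centered vectors in $\ell_2$ and let $H\subset\ell_2$. Put $N=\sup_{h\in H}|\frac1n\sum_i\scal{\xi_i}{h}|$, $v^2=\sup_{h\in H}\E\scal{\xi_1}{h}^2$ and $F=\sup_{h\in H}|\scal{\xi_1}{h}|$. With probability at least $1-4e^{-\delta}$,
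\[
N\le2\,\E N+C\Big(v\sqrt{\frac\delta n}+\frac{\delta\log n}{n}\nor{F}_{\psi_1}\Big),
\]
where $C$ is an absolute constant.

{\rm(iii)} For each even $K\ge2$ there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ whose moments agree up to order $K$ and for which $\Delta_K=\int|u|\,d(\pi_1-\pi_0)\ge c/K$, where $c>0$ is an absolute constant.
\end{prop}

\begin{proof}
Theorem 7.7.1 of \cite{Tr} concerns a sum $S$ of independent centered Hermitian matrices with eigenvalues at most $u$. It states that, if $\E S^2\le V$ and $t\ge\nor V^{1/2}+u/3$, then
\[
\Pb[\la_{\max}(S)\ge t]\le4\,\frac{\Tr V}{\nor V}\exp\Big(-\frac{t^2}{2\nor V+2ut/3}\Big).
\]
Apply it to $\pm\sum_i(U_i-\E U_1)$ with $t=n/2$. For $V/(nu)$ take $\E U_1$ with its top eigenvalue raised to $1$. This proves (i) in finite dimension, and increasing finite-dimensional compressions give the general case. Part (ii) is \cite[Theorem 4]{Ad}, combined with the standard bound $\nor{\max_{i\le n}F_i}_{\psi_1}\le C\nor F_{\psi_1}\log n$ for copies $F_i$ of $F$. Part (iii) is \cite[Lemma 1]{CL}, combined with Bernstein's theorem on the polynomial approximation of $|u|$.
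\end{proof}

\section{Probabilistic error estimates}\label{upper}

In this section Assumptions \ref{A1}--\ref{A3} hold. The constants $C,C_0,C_1,\dots$ and the meaning of ``$n$ large'' depend only on $\kappa,\sigma,L,\eps,\nu,R$. We let
\[
d_n=n^{\theta/(1+2\theta)}=n^{1/(3+2\nu)}
\]
and work in the range
\begin{equation}\label{range}
d_n/n\le\la\le1,\qquad1\le\delta\le\sqrt{d_n},\qquad n\text{ large}.
\end{equation}

\subsection{The noise term}

The sample error is driven by
\[
\xi=\frac1n\sum_{i=1}^n(Z_i-\E Z_i),\qquad Z_i=\Phi_{X_i}^*\big(W_i+g_\la(X_i)\big),\qquad \E Z_i=\Phi_P^*g_\la.
\]
The inequality $\scal\xi h\le\nor\xi_2\nor h_2$ leads to the order $1/(\la\sqrt n)$. To improve on it we also use the $\ell_1$-norm of $h$ outside a finite set $S$, denoted $\nor{h_{S^c}}_1$. The first lemma is a Gaussian-width counterpart of the entropy bound of Ball and Pajor \cite{BP} for convex hulls; such entropy bounds were applied to Lasso prediction in \cite{GL}. We give a direct proof based on the degrees-of-freedom computation of \cite{TT}.

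\begin{lemma}\label{gauss}
Let $M:\ell_2\to\R^n$ be a bounded operator, $S$ a finite set and $G$ a standard Gaussian vector in $\R^n$. For all $\Lambda,d>0$,
\[
\E\sup\big\{\scal G{Mh}:\ |Mh|\le\Lambda,\ \nor{h_{S^c}}_1\le d\big\}\le\Lambda\sqrt{|S|}+2\sqrt{\Lambda d\,\nor M_{\rm HS}}.
\]
\end{lemma}

\begin{proof}
Finitely supported vectors are dense in the set over which the supremum is taken. By monotone convergence we may assume that $M$ has finitely many columns $m_k$. Given $t>0$, let $\Pi$ be the metric projection onto the symmetric polyhedron
\[
\{y\in\R^n:\ \scal y{m_k}=0\text{ for }k\in S,\quad|\scal y{m_k}|\le t\text{ for }k\notin S\}.
\]
Every admissible $h$ satisfies $\scal G{Mh}\le\Lambda|G-\Pi G|+td$. Since the polyhedron contains $0$, we have $\scal{\Pi G}{G-\Pi G}\ge0$. Gaussian integration by parts therefore gives
\[
\E|G-\Pi G|^2\le\E\scal G{G-\Pi G}=\E\operatorname{div}(I-\Pi)(G).
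\]
Almost everywhere, the derivative of $I-\Pi$ is the orthogonal projection onto the span of the columns whose constraints are active at $\Pi G$. The divergence is thus at most $|S|+t^{-2}\sum_k\scal{\Pi G}{m_k}^2$.

The function $y\mapsto\scal{\Pi y}{m_k}$ is odd and $|m_k|$-Lipschitz, so $\E\scal{\Pi G}{m_k}^2\le|m_k|^2$ by the Gaussian Poincar\'e inequality. Hence $\E|G-\Pi G|\le\sqrt{|S|}+\nor M_{\rm HS}/t$. It remains to optimize over $t$.
\end{proof}

\begin{lemma}\label{noise}
Assume \eqref{range}. Fix a finite set $S$ and a number $d\ge\max\{|S|,\delta\}$. With probability at least $1-5e^{-\delta}$, all $h\in\ell_2$ satisfy
\begin{align}
\nor h_\la^2&\le2\big(\nor{\Phi_nh}_n^2+\eps\la\nor h_2^2\big),\label{compare}\\
|\scal\xi h|&\le C\Big(\sqrt{\frac dn}\,\nor h_\la+\frac{\nor{h_{S^c}}_1}{\sqrt{nd}}\Big).\label{interp}
\end{align}
\end{lemma}

\begin{proof}
Apply Proposition~\ref{tools}(i) to $U_i=Q^{-1/2}\Phi_{X_i}^*\Phi_{X_i}Q^{-1/2}$ with $u=1+\kappa/(\eps\la)$. It shows that \eqref{compare} fails with probability at most $ne^{-d_n/C}\le e^{-\delta}$.

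For \eqref{interp}, put $v_i=Q^{-1/2}Z_i$. Assumption~\ref{A2} and \eqref{apriori} give $\E\scal{Z_1}h^2\le C_0\nor{\Phi_Ph}_P^2$, and
\begin{equation}\label{moments}
\E\,v_1\otimes v_1\le C_0I,\qquad\nor{v_i}_2^2\le C(1+|W_i|)^2/\la,\qquad\E\nor{Z_1}_2^2\le C.
\end{equation}
We first check that $\Lambda^2=\nor{\frac1n\sum_iv_i\otimes v_i}$ has bounded expectation. The terms with $|W_i|>2L\log n$ contribute at most
\[
\frac{C}{n\la}\,\E\big[(1+|W|)^2e^{|W|/(2L)}\big]\le C.
\]
To the remaining terms, divided by $C_0$, we apply Proposition~\ref{tools}(i) with $u=C\log^2n/\la$. Their contribution is at most $C_0(\frac32+16u^2e^{-n/(10u)})$, which is bounded because $n/u\ge d_n/(C\log^2n)$.

Now let $H=\{h:\nor h_\la\le1,\ \nor{h_{S^c}}_1\le d\}$ and $N=\sup_{h\in H}|\scal\xi h|$. Define $M$ by $(Mh)_i=\scal{Z_i}h/\sqrt n$. Then $|Mh|\le\Lambda$ on $H$ and $\E\nor M_{\rm HS}^2\le C$. Gaussian symmetrization and Lemma~\ref{gauss}, applied conditionally on the sample, yield
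\[
\E N\le\sqrt{\frac{2\pi}n}\;\E\sup_{h\in H}\scal G{Mh}\le C\sqrt{\frac dn}.
\]
By \eqref{moments}, Proposition~\ref{tools}(ii) applies with $v\le C$ and $\nor F_{\psi_1}\le C/\sqrt\la$. Since $n\la\ge\delta\log^2n$ and $\delta\le d$, we obtain $N\le C\sqrt{d/n}$ with probability at least $1-4e^{-\delta}$. Inequality \eqref{interp} follows by homogeneity.
\end{proof}

\subsection{The sample error}

Define the effective number of features by
\[
d(\la)=\min\Big\{\Big(\frac{\nor{g_\la}_P^2+1/n}{\la^2}\Big)^{\theta},\ d_n\Big\}.
\]
The first term controls the number of features that are active or nearly active at $\be^\la$. Counting these through the $\ell_2$-norm of a subgradient is a familiar device in sparse regularization \cite{GHS}; see also \cite{vdG} for comparisons between the Lasso and its noiseless version. The second term comes from the bound on $p_\eps(\be^\eps)$.

\begin{theo}\label{sample}
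Assume \eqref{range}. With probability at least $1-5e^{-\delta}$,
\[
\nor{f_{\be_n^\la}-f_{\be^\la}}_P^2+\eps\la\nor{\be_n^\la-\be^\la}_2^2\le C\,\frac{d(\la)+\delta}{n}.
\]
\end{theo}

\begin{proof}
Put $h=\be_n^\la-\be^\la$. The optimality of $\be^\la$ means that $\eta=(2/\la)\Phi_P^*g_\la$ belongs to $\partial p_\eps(\be^\la)$. Let $\zeta=\eta-2\eps\be^\la$ and
\[
\mathcal B=\sum_k\big(w_k|\be_k^\la+h_k|-w_k|\be_k^\la|-\zeta_kh_k\big).
\]
This sum is finite, and its terms are nonnegative by \eqref{subgrad}. Comparing the empirical functional at $\be_n^\la$ and at $\be^\la$ gives
\[
\nor{\Phi_nh}_n^2+\eps\la\nor h_2^2+\la\mathcal B\le2\scal\xi h.
\]
Let $\mathcal E=\nor h_\la^2+\la\mathcal B$. On the event of Lemma~\ref{noise} we have $\mathcal E\le4\scal\xi h$. By \eqref{interp} and $\nor h_\la\le\sqrt{\mathcal E}$, it follows that
\begin{equation}\label{basic}
\mathcal E\le C_1\Big(\frac dn+\frac{\nor{h_{S^c}}_1}{\sqrt{nd}}\Big).
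\end{equation}
We give one deterministic choice of $(S,d)$ for each term in $d(\la)$, and use the one that corresponds to the minimum. Below, $C_2$ is a sufficiently large constant. Recall that $1/\theta=1+2\nu$.

For the first term, take
\[
m=\Big\lceil C_2\Big(\frac{\nor{g_\la}_P^2+1/n}{\la^2}\Big)^\theta+\delta\Big\rceil,\qquad
S=\{1,\dots,m\}\cup\{k:|\eta_k|>w_k/2\},\qquad d=2m.
\]
The number of elements of $S$ larger than $m$ is at most
\[
4\nor\eta_2^2\,m^{-2\nu}\le16\kappa\nor{g_\la}_P^2\,\la^{-2}m^{-2\nu}\le m,
\]
so $|S|\le d$. If $k\notin S$, then \eqref{subgrad} forces $\be_k^\la=0$, and the $k$th term of $\mathcal B$ is at least $w_k|h_k|/2\ge m^\nu|h_k|/2$. Therefore
\[
C_1\frac{\nor{h_{S^c}}_1}{\sqrt{nd}}\le\frac{2C_1\mathcal E}{\la\sqrt{nm^{1/\theta}}}\le\frac{\mathcal E}2,
\]
and \eqref{basic} gives $\mathcal E\le4C_1m/n$.

For the second term, take $d=\lceil C_2d_n\rceil$ and $S=\{1,\dots,d\}$. By \eqref{apriori},
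\[
\scal\zeta h\le2\sqrt{R/\la}\,\nor{\Phi_Ph}_P+2\sqrt{\eps R}\,\nor h_2\le4\sqrt{R\mathcal E/\la}.
\]
Hence
\[
d^\nu\nor{h_{S^c}}_1\le\nor h_{1,w}\le\mathcal B+2\nor{\be^\la}_{1,w}+\scal\zeta h\le4R+3\mathcal E/\la,
\]
and \eqref{basic} becomes
\[
\mathcal E\le C_1\Big(\frac dn+\frac{4R+3\mathcal E/\la}{\sqrt{nd^{1/\theta}}}\Big).
\]
The definition of $d_n$ gives $(nd_n^{1/\theta})^{-1/2}=d_n/n\le\la$. For large $C_2$ the term containing $\mathcal E$ is thus absorbed by the left-hand side, and $\mathcal E\le Cd_n/n$.
\end{proof}

\subsection{Adaptive choice of the parameter}

We use Lepski's method \cite{Le} in the form of \cite{DDR}, which compares consecutive estimators. It requires a known bound for the sample error, whereas $d(\la)$ depends on $g_\la$. We remove this dependence by charging part of the sample error to the increasing function
\[
\A(\la)=\sup_{0<\la'\le\la}\nor{\be^{\la'}-\be^\eps}_2.
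\]
Fix $2\le\delta\le\log^2n$. Put $\delta(\la)=\delta+|\log(n^{1/3}\la)|$ and
\[
V(\la)^2=\frac{\delta(\la)}{n\la}+\min\Big\{\frac{d_n}{n\la},\ \frac1{n\la^{1+\theta}},\ \big(n\la^{1+2\theta}\big)^{-1/(1-\theta)}\Big\}.
\]
For $\theta=1$ the last entry means $0$ if $n\la^3\ge1$ and $+\infty$ otherwise. Doubling $\la$ at least halves the minimum and increases $\delta(\la)$ by at most $\log2$, so
\begin{equation}\label{geom}
V(2\la)\le\tfrac56V(\la).
\end{equation}
We use the grid formed by those numbers $\la_i=2^id_n/n$, $i\ge0$, which do not exceed $1$.

\begin{lemma}\label{total}
There is a constant $C_*$ such that, for $n$ large and with probability at least $1-20e^{-\delta}$,
\[
\nor{\be_n^{\la_i}-\be^\eps}_2\le C_*\big(\A(\la_i)+V(\la_i)\big)\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{sample} at each $\la_i$ with confidence parameter $\delta(\la_i)$, and note that $\sum_ie^{-\delta(\la_i)}\le4e^{-\delta}$. It remains to show that $d(\la)/(n\la)\le C(\A(\la)^2+V(\la)^2)$.

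By \eqref{apriori} and $1/n\le\la$, we have $d(\la)\le\min\{d_n,C\la^{-\theta}\}$. This accounts for the first two entries of the minimum. For the third, put $x=\A(\la)^2+1/n$ and $t=n\la^{1+2\theta}$. Since $\nor{g_\la}_P^2\le\kappa\A(\la)^2$,
\[
\frac{d(\la)}{n\la}\le C\,\frac{x^\theta}t\le C\big(x+t^{-1/(1-\theta)}\big).
\]
The last step is clear for $\theta=1$. For $\theta<1$ it follows by distinguishing whether or not $x\ge t^{-1/(1-\theta)}$. Finally, $1/n\le V(\la)^2$.
\end{proof}

Let $\hat\la$ be the largest $\la_i$ such that
\[
\nor{\be_n^{\la_j}-\be_n^{\la_{j-1}}}_2\le4C_*V(\la_{j-1})\qquad\text{for all }1\le j\le i.
\]
Like the rule in \cite{DDR}, this one depends on bounds for the noise and for $p_\eps(\be^\eps)$, but not on the decay of the approximation error.

\begin{theo}\label{adaptive}
For $n$ large and $2\le\delta\le\log^2n$, with probability at least $1-20e^{-\delta}$,
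\[
\nor{\be_n^{\hat\la}-\be^\eps}_2\le50\,C_*\min_i\big(\A(\la_i)+V(\la_i)\big).
\]
For every $a\in(0,1]$ and every model in $\M(a,R)$, the right-hand side is at most $C_a\sqrt\delta\,n^{-r}$, where $r$ is given by \eqref{exponents} and $C_a$ may also depend on $a$.
\end{theo}

\begin{proof}
Work on the event of Lemma~\ref{total} and write $\A_i,V_i$ for the values at $\la_i$. Let $l$ be the largest index $i\ge1$ with $\A_i\le V_{i-1}$, or $l=0$ if there is none. For $1\le j\le l$, each of $\A_{j-1},\A_j,V_j$ is at most $V_{j-1}$. Thus the $j$th test is passed, and $\hat\la\ge\la_l$. Summing the increments from $\la_l$ to $\hat\la$ and using \eqref{geom}, we obtain
\[
\nor{\be_n^{\hat\la}-\be^\eps}_2\le C_*(\A_l+V_l)+24C_*V_l\le50C_*\max\{\A_l,V_l\}.
\]
This maximum is at most $\A_i$ when $i>l$ and at most $V_i$ when $i<l$. The first claim follows.

For the second, let
\begin{equation}\label{mu}
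\mu=n^{-1/(2a+1+b)},\qquad\text{so that}\qquad\mu^a=n^{-r},\quad n\mu=\mu^{-2a-b}.
\end{equation}
Since $\theta/(1+\theta)\le2a+b\le2$, we have $d_n/n\le\mu\le n^{-1/3}$, so the grid contains a point of $[\mu,2\mu)$. It suffices to prove $V(\mu)^2\le C_a\delta\mu^{2a}$. There are three cases:
\begin{itemize}
\item if $b=\theta(2a+1)/(1+\theta)$, then $d_n=\mu^{-b}$;
\item if $b=\theta$, then $n\mu^{1+\theta}=\mu^{-2a}$;
\item if $b=\theta(2-2a)$, then $n\mu^{1+2\theta}=\mu^{-2a(1-\theta)}$.
\end{itemize}
In each case the corresponding entry of the minimum in $V(\mu)^2$ is at most $\mu^{2a}$. The remaining term is $\delta(\mu)\mu^b\mu^{2a}$. If $a<1$, then $b>0$ and $\delta(\mu)\mu^b\le C_a\delta$. If $a=1$, then $\mu=n^{-1/3}$ and $\delta(\mu)=\delta$.
\end{proof}

\begin{remark}\label{select}
Put $t=C_a\sqrt\delta\,n^{-r}$ and keep the features whose estimated coefficient exceeds $t$ in absolute value. On the event of the theorem, this discards every feature with $\be_k^\eps=0$ and keeps every feature with $|\be_k^\eps|>2t$. Note also that for constant weights and $a\ge1/2$ we have $\mu=n^{-1/3}$, so a single a priori choice of $\la$ serves this whole range.
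\end{remark}

\section{Minimax lower bounds}\label{lowersec}

Until Proposition~\ref{small} we assume that $k^\nu\le w_k\le\bar wk^\nu$, and we fix $a\in(0,1]$. It is enough to consider real outputs. Constants, including those implied by $\lesssim$ and $\asymp$, now depend only on $a,\nu,\bar w,\eps,\kappa,\sigma,L$.

\subsection{A family of models}

The noise is $N(0,\sigma_0^2)$ and independent of $X$, with $\sigma_0>0$ small enough for Assumption~\ref{A2}. Fix $\tau>0$ such that
\begin{equation}\label{tau}
\tau\le\sigma_0/4,\qquad\eps\sqrt\tau\le1/24,\qquad(1+2^\nu\bar w)\sqrt\tau\le1/2.
\end{equation}
With $\mu$ as in \eqref{mu}, put
\[
\rho=\mu^a=n^{-r},\qquad D=\min\{1,\mu^{2a-1}\},\qquad s=\lceil s_0\mu^{-b}\rceil.
\]
The constant $s_0\ge2$ depends only on $\nu$ and $\bar w$ and is specified in the proof of Theorem~\ref{lower}. These quantities satisfy
\begin{equation}\label{scales}
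\rho\le D\le1,\qquad n\mu\rho^2\le s,\qquad\frac{D^2}{\rho^2}\le s^{1/\theta}\lesssim\frac D\mu,\qquad s^{2+1/\theta}\lesssim nD^2.
\end{equation}
The first two relations are immediate. On comparing powers of $\mu$, the other two reduce to
\[
\min\{2a,2-2a\}\le\frac b\theta\le\min\{1,2-2a\},\qquad(1+\theta)\frac b\theta\le\min\{2a+1,3-2a\}.
\]
These follow from \eqref{exponents}, using $(2a+1)/(1+\theta)\ge a+\frac12$ and $(1+\theta)b/\theta\le2b/\theta\le1+(2-2a)$.

The features are arranged in pairs $j^+=2j+1$, $j^-=2j+2$ for $0\le j\le s$, followed by one further block. Let
\[
I=\{3,\dots,2s+2\},\qquad I_0=I\cup\{1,2\},\qquad J=\{2s+3,\dots,3s+2\}.
\]
For a set $E$ write $m_E(\be)=\sum_{k\in E}w_k\be_k$. Put $w^\circ=\max\{w_1,w_2\}$ and
\[
\alpha=\frac{\rho}{4w^\circ D},\qquad\gamma=\frac{\sqrt\tau\rho^2}D,\qquad B=\frac{\tau D}{\sum_{k\in I}w_k},\qquad\Omega^2=\sum_{k\in J}w_k^2.
\]
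Then $\gamma\le\sqrt\tau\rho$, $s^{1/\theta}\le\Omega^2\lesssim s^{1/\theta}$ and $Ds^{-1-\nu}\lesssim B\le\tau Ds^{-1-\nu}$. Define the linear forms
\begin{align*}
z_0(\be)&=\be_1-\be_2-\alpha\,m_I(\be),\\
z_j(\be)&=\be_{j^+}-\be_{j^-}\qquad(1\le j\le s),\\
z_{s+1}(\be)&=m_J(\be)+(1-\gamma)\,m_{I_0}(\be).
\end{align*}
As in the toy example, the pairs $1,\dots,s$ will hold positive and negative parts. The form $z_0$ passes their weighted sum to the first pair. The last form makes positive coefficients in $I_0$ cheap: when one of them grows, the block $J$ shrinks and refunds all but a fraction $\gamma$ of the $\ell_1$-cost.

Let $X$ take each of the values $0$ and $s+1$ with probability $1/3$, and each of $1,\dots,s$ with probability $1/(3s)$. Define the dictionary by
\[
f_\be(j)=\sqrt{t_j/\Pb[X=j]}\ z_j(\be),\qquad\text{so that}\qquad\nor{f_\be}_P^2=\sum_{j=0}^{s+1}t_jz_j(\be)^2,
\]
where
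\[
t_0=c_0\mu,\qquad t_1=\dots=t_s=c_0\,\mu\rho^2s^{1/\theta}/D^2,\qquad t_{s+1}=c_0s^{-1/\theta}.
\]
At $j=0$, at $1\le j\le s$ and at $j=s+1$, the sum $\sum_k\varphi_k(j)^2$ is bounded by a constant times
\[
c_0\mu(1+\alpha^2s^{1/\theta}),\qquad c_0\,\frac{s^{2+1/\theta}}{nD^2},\qquad c_0,
\]
respectively. By \eqref{scales} all three are $\lesssim c_0$. We fix $c_0\in(0,1]$ so that Assumption~\ref{A1} holds.

Finally, put $\ell_0=\alpha\tau D$, $\ell_1=\dots=\ell_s=B$, $\ell_{s+1}=\tau D$, and define two boxes in $\R^{s+2}$:
\[
\mathcal Z_0=\{z:\ |z_j|\le\ell_j\text{ for }j\le s,\ z_{s+1}=5\tau D\},\qquad
\mathcal Z=\mathcal Z_0+\prod_{j=0}^{s+1}[-\ell_j,\ell_j].
\]
Each $z^*\in\mathcal Z_0$ defines a model, with regression function $f^*(j)=\sqrt{t_j/\Pb[X=j]}\,z_j^*$.

\subsection{Elastic-net representation and approximation error}

For $z\in\mathcal Z$ define $\be=\Psi(z)$ successively by
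\begin{align*}
x_j&=z_j,&\be_{j^\pm}&=(x_j)_\pm\quad(1\le j\le s),\\
x_0&=z_0+\alpha m_I(\be),&\be_{0^\pm}&=(x_0)_\pm,\\
y&=\Omega^{-2}\big(z_{s+1}-(1-\gamma)m_{I_0}(\be)\big),&\be_k&=yw_k\quad(k\in J).
\end{align*}
The other coordinates are zero. Then $z_j(\be)=z_j$ for all $j$, and
\begin{equation}\label{sizes}
0\le m_I(\be)\le2\tau D,\qquad w^\circ|x_0|\le\tau\rho,\qquad\tau D\le y\Omega^2\le6\tau D.
\end{equation}
Let $\bar p(z)=\inf\{p_\eps(\be):z_j(\be)=z_j\text{ for all }j\}$. This is a convex function on $\R^{s+2}$.

\begin{lemma}\label{repr}
For $z\in\mathcal Z$, the infimum $\bar p(z)$ is attained at $\Psi(z)$. Moreover, $\bar p$ has a subgradient $q$ at $z$ with $|q_j|\le C_3t_j\ell_j/\mu$ for all $j$.
\end{lemma}

\begin{proof}
Let $\be=\Psi(z)$. We construct $q$ such that the vector $\eta$ representing the linear form $\sum_jq_jz_j(\cdot)$ belongs to $\partial p_\eps(\be)$. Then every $\be'$ satisfies
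\[
p_\eps(\be')\ge p_\eps(\be)+\sum_jq_j\big(z_j(\be')-z_j\big),
\]
which proves both the minimality of $\be$ and the relation $q\in\partial\bar p(z)$.

Take $q_{s+1}=1+2\eps y$. Then \eqref{subgrad} holds on $J$, and it holds trivially for $k>3s+2$. On the pairs,
\[
\eta_{j^\pm}=\pm q_j+(1-\gamma_j)w_{j^\pm},\qquad\text{where}\quad
\gamma_0=\gamma-2\eps y(1-\gamma),\quad\gamma_j=\gamma_0+\alpha q_0\ \ (j\ge1).
\]
First for $j=0$ and then for $1\le j\le s$, choose
\[
q_j=\gamma_jw_{j^+}+2\eps x_j\quad\text{if }x_j\ge0,\qquad q_j=-\gamma_jw_{j^-}+2\eps x_j\quad\text{if }x_j<0.
\]
By \eqref{scales} and \eqref{sizes}, $y\le6\tau\rho^2/D=6\sqrt\tau\gamma$. Thus \eqref{tau} gives $\gamma/2\le\gamma_0\le\gamma$. Next,
\[
\alpha|q_0|\le\alpha(\gamma w^\circ+2\eps\tau\rho)\le\gamma\Big(\frac14+\frac{\eps\sqrt\tau}2\Big)\le\frac\gamma2,
\]
so that $0\le\gamma_j\le2\gamma$ for all $j$.

In the $j$th pair, let $w$ be the weight used in the definition of $q_j$ and $w'$ the other weight. At the first of these two indices $\eta$ equals $w+2\eps|x_j|$, as \eqref{subgrad} requires. At the second the coefficient is zero and $\eta$ equals
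\[
w'-\big(\gamma_j(w+w')+2\eps|x_j|\big).
\]
The bracket lies in $[0,2w']$ by \eqref{tau}, because $w\le2^\nu\bar ww'$, $w'\ge1$ and $|x_j|\le2\tau$. Hence $\eta\in\partial p_\eps(\be)$.

Since $B\lesssim s^\nu D/s^{1/\theta}\le s^\nu\rho^2/D$, the multipliers satisfy
\[
|q_0|\lesssim\rho,\qquad|q_j|\lesssim s^\nu\rho^2/D\quad(1\le j\le s),\qquad|q_{s+1}|\lesssim1.
\]
The corresponding values of $t_j\ell_j/\mu$ have orders $\rho$, $s^\nu\rho^2/D$ and $D/(\mu s^{1/\theta})$. The last is bounded below by \eqref{scales}.
\end{proof}

In particular, the model indexed by $z^*\in\mathcal Z_0$ has $\be^\eps=\Psi(z^*)$.

\begin{lemma}\label{member}
There is a constant $R_0$ such that every model indexed by $\mathcal Z_0$ belongs to $\M(a,R_0)$.
\end{lemma}

\begin{proof}
Let $z,z'\in\mathcal Z$ satisfy $|z_j-z_j'|\le u\ell_j$ for all $j$. On passing from $\Psi(z)$ to $\Psi(z')$, the coordinates in $I$ move by at most $u\sqrt sB$ in $\ell_2$, and $m_I$ moves by at most $u\tau D$. Hence $x_0$ moves by $\lesssim u\rho$, and the coordinates in $J$ move by $\lesssim uD/\Omega$ in $\ell_2$. Since $\sqrt sB\lesssim D/\Omega\le\rho$, we get
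\begin{equation}\label{lip}
\nor{\Psi(z)-\Psi(z')}_2\lesssim u\rho.
\end{equation}
In the same way \eqref{sizes} gives $\nor{\be^\eps}_2\lesssim\rho$ and $p_\eps(\be^\eps)\lesssim1$. It remains to prove \eqref{approx}. We may assume that $C_3\ge1$.

Suppose first that $\la\le\mu/(2C_3)$. Let $z$ minimize the convex function
\[
z\mapsto\sum_jt_j(z_j-z_j^*)^2+\la\bar p(z)
\]
over $\mathcal Z$. Compare $z$ with the point obtained by replacing $z_j$ by $z_j^*$, and apply Lemma~\ref{repr} at that point. This gives
\[
t_j(z_j-z_j^*)^2\le\la\,\frac{C_3t_j\ell_j}\mu\,|z_j-z_j^*|,\qquad\text{hence}\qquad|z_j-z_j^*|\le\frac{C_3\la}\mu\,\ell_j\le\frac{\ell_j}2.
\]
So $z$ is interior to $\mathcal Z$ and is a global minimizer, which means that $\be^\la=\Psi(z)$. By \eqref{lip},
\[
\nor{\be^\la-\be^\eps}_2\lesssim\rho\la/\mu=\la^a(\la/\mu)^{1-a}\le\la^a.
\]

Suppose now that $\la>\mu/(2C_3)$. Let $u\in[0,5\tau D]$ be the minimizer on $\R$ of $F(u)=t_{s+1}(u-5\tau D)^2+\la|u|$. Since $|z_{s+1}(\be)|\le\nor\be_{1,w}$, every $\be$ satisfies
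\[
\nor{f_\be-f^*}_P^2+\la p_\eps(\be)\ge F(u)+\eps\la\nor\be_2^2.
\]
For the vector equal to $uw_k/\Omega^2$ on $J$ and to zero elsewhere, the left-hand side is
\[
F(u)+\sum_{j\le s}t_j(z_j^*)^2+\eps\la u^2/\Omega^2.
\]
Here $\sum_{j\le s}t_j(z_j^*)^2\lesssim\mu\rho^2$ and $u/\Omega\lesssim\rho$. Hence $\nor{\be^\la}_2^2\lesssim\rho^2(1+\mu/\la)\lesssim\rho^2$, and $\nor{\be^\la-\be^\eps}_2\lesssim\rho\lesssim\la^a$.
\end{proof}

\subsection{Selection and estimation}

We can now prove the lower bounds. Part (i) uses the moment-matching method of \cite{LNS,CL}, and part (ii) uses Assouad's argument.

\begin{theo}\label{lower}
Let $k^\nu\le w_k\le\bar wk^\nu$ with $\nu\ge0$, and let $a\in(0,1]$. There are constants $c,R_0>0$ such that the following holds for $R\ge R_0$ and all large $n$, even if the dictionary, the law of $X$ and the law of the noise are known.
\begin{enumerate}
\item[(i)] Every test of
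\[
\be_1^\eps=0\qquad\text{against}\qquad\be_1^\eps\ge2c\,n^{-r}/\log n
\]
errs with probability at least $1/4$ on some model in $\M(a,R)$. Consequently, every estimator $\hat\be$ satisfies
\[
\sup_{\M(a,R)}\Pb\big[\,|\hat\be_1-\be_1^\eps|\ge c\,n^{-r}/\log n\,\big]\ge\tfrac14.
\]
\item[(ii)] If $a\ge1/2$, every estimator $\hat\be$ satisfies
\[
\sup_{\M(a,R)}\Pb\big[\,\nor{\hat\be-\be^\eps}_2\ge c\,n^{-r}\,\big]\ge\tfrac14.
\]
\end{enumerate}
\end{theo}

\begin{proof}
By Lemma~\ref{member} we may use the models indexed by $\mathcal Z_0$. Write $z_j^*=Bu_j$ with $|u_j|\le1$ for $1\le j\le s$, and let $n_j$ be the number of inputs equal to $j$. By Chernoff's bound, the event $\mathcal G=\{n_j\le n/s\text{ for }1\le j\le s\}$ fails with probability at most $se^{-n/(3s)}$. This is at most $1/20$ for large $n$, since $s\lesssim n^{1/3}$ by \eqref{scales}. Given inputs in $\mathcal G$, the outputs at $j$ have a sufficient statistic with law $N(v_ju_j,1)$, where
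\[
v_j^2=\frac{3st_jn_jB^2}{\sigma_0^2}\le\frac{3\tau^2}{\sigma_0^2}\,\frac{n\mu\rho^2}s\le\frac14.
\]

(i) Let $K$ be the least even integer with $2^K\ge20s$, and take $\pi_0,\pi_1$ from Proposition~\ref{tools}(iii). Under the $i$th prior, draw $u_1,\dots,u_s$ independently from $\pi_i$. Consider
\[
m=m_I(\be^\eps)=B\sum_{j=1}^s\big(w_{j^+}(u_j)_++w_{j^-}(u_j)_-\big)\in[0,\tau D].
\]
Since $u_\pm=(|u|\pm u)/2$ and the first moments of $\pi_0$ and $\pi_1$ agree,
\[
\E_1m-\E_0m=\tfrac12\Delta_K\tau D.
\]
Also $\operatorname{Var}_im\le sB^2\max_{k\in I}w_k^2\le16^\nu\bar w^2(\tau D)^2/s$. As $s\Delta_K^2\to\infty$ with $s$, Chebyshev's inequality lets us fix $s_0=s_0(\nu,\bar w)$ so that, under each prior,
\begin{equation}\label{conc}
|m-\E_im|\le\tfrac18\Delta_K\tau D\qquad\text{with probability at least }19/20.
\end{equation}
Under both priors set $z_0^*=-\alpha(\E_0m+\E_1m)/2$, which lies in $[-\ell_0,\ell_0]$. Then $\be_1^\eps=(z_0^*+\alpha m)_+$. On the event in \eqref{conc}, this coefficient vanishes under the prior $0$. Under the prior $1$ it is at least $\alpha\Delta_K\tau D/8\gtrsim\rho/\log n$.

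It remains to compare the two mixture laws of the sample. The inputs, and the outputs at $0$ and $s+1$, have the same law under both. Let $\phi$ be the standard normal density and $H_k$ the monic Hermite polynomials. Then
\[
\phi(y-t)=\phi(y)\sum_{k\ge0}H_k(y)\frac{t^k}{k!},\qquad\int|H_k|\,\phi\le\sqrt{k!}.
\]
Since the moments of the priors agree up to order $K$,
\[
\frac12\int\Big|\int\phi(y-v_ju)\,d(\pi_1-\pi_0)(u)\Big|\,dy\le\sum_{k>K}2^{-k}=2^{-K}.
\]
Given the inputs, both mixtures are products over $j$. Their total variation distance is therefore at most $s2^{-K}+\Pb[\mathcal G^c]\le1/10$. Together with \eqref{conc}, this shows that the worst-case errors of the two kinds add up to at least $8/10$ for any test. The claim about estimators follows by considering the test which rejects when $\hat\be_1\ge cn^{-r}/\log n$.

(ii) For $a\ge1/2$ we have $b/\theta=2-2a$. Hence $s^{1/\theta}\asymp D^2/\rho^2$ and $sB^2\asymp\rho^2$. Take $z_0^*=0$ and let $u_1,\dots,u_s$ be independent uniform signs. Guess $u_j$ by the sign of $z_j(\hat\be)$, and let $T$ be the proportion of wrong guesses. Then
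\[
\nor{\hat\be-\be^\eps}_2^2\ge\frac12\sum_{j=1}^s\big(z_j(\hat\be)-z_j^*\big)^2\ge\frac12\,sB^2T.
\]
Given inputs in $\mathcal G$, each guess is wrong with probability at least $\Pb[N(0,1)>1/2]>3/10$. As $T\le1$, the conditional probability that $T\ge1/20$ is at least $5/19$. Its unconditional probability is thus at least $1/4$.
\end{proof}

\begin{remark}
Some restriction on $R$ is necessary when $a=1$. If $\be^\eps\ne0$, then $\be^\la\ne0$ for small $\la$, and \eqref{subgrad} gives
\[
1\le\nor{(2/\la)\Phi_P^*g_\la}_2\le2\kappa\nor{\be^\la-\be^\eps}_2/\la.
\]
So every model in $\M(1,R)$ has $\be^\eps=0$ if $R<1/(2\kappa)$.
\end{remark}

\subsection{Small weights and ridge regression}

The upper bound $n^{-a/(2a+2)}$ of \cite{DDR} holds for all weights. It cannot be improved if infinitely many weights are arbitrarily small, for instance if $w_k=k^\nu$ with $\nu<0$. The proof uses the usual construction for ridge regression.

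\begin{prop}\label{small}
If $\liminf_kw_k=0$, then for every $a\in(0,1]$ the conclusion of Theorem~\ref{lower}{\rm(ii)} holds with $r$ replaced by $a/(2a+2)$.
\end{prop}

\begin{proof}
Put $\mu=n^{-1/(2a+2)}$, $\rho=\mu^a$ and $s=\lceil1/\mu\rceil$. Choose $s$ indices $k$ with $w_k\le\rho/\sqrt s$, and let $X$ be uniform on them. For these indices take $\varphi_k=\sqrt\kappa\,\mathbf 1_{\{k\}}$ and $\be_k^\eps=\pm\tau\rho/\sqrt s$, where $\tau$ is a small constant. All other features are zero. Then $p_\eps(\be^\eps)\lesssim\rho^2$. The population problem decouples, and
\[
|\be_k^\la-\be_k^\eps|\le\min\Big\{|\be_k^\eps|,\ \frac{\la s}\kappa\Big(\frac{w_k}2+\eps|\be_k^\eps|\Big)\Big\}.
\]
Thus $\nor{\be^\la-\be^\eps}_2\lesssim\rho\min\{1,\la/\mu\}\le\la^a$. With probability tending to one, no input occurs more than $3n/s$ times. In the notation of the previous proof we then have $v_k^2\le3\kappa\tau^2n\rho^2/(s\sigma_0)^2\le3\kappa\tau^2/\sigma_0^2\le1/4$, and we count wrong signs as before.
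\end{proof}

We close by comparing with ridge regression, where $w_k=0$ and $\be^\eps$ is the representation of least $\ell_2$-norm. The proposition applies unchanged, so the whole vector has minimax rate $n^{-a/(2a+2)}$. A single coefficient is much easier. If the law of $X$ is known, as it may be in Theorem~\ref{lower}, consider $\scal{Q^{-1}e_1}{\Phi_n^*Y}$, where $e_1$ is the first unit vector. Its mean is $\be_1^\la$, and its variance is at most
\[
\frac Cn\nor{\Phi_PQ^{-1}e_1}_P^2\le\frac{C}{n\eps\la}.
\]
Under \eqref{approx}, the choice $\la=n^{-1/(2a+1)}$ gives the rate $n^{-a/(2a+1)}$. For the elastic net with $\nu\ge0$, Theorems \ref{adaptive} and \ref{lower} show that the two problems have the same exponent $r$, and
\[
\frac a{2a+2}\le r\le\frac a{2a+1}.
\]
The first inequality is strict unless $\nu=0$ and $a=1/2$, and the second is strict unless $a=1$. In particular, the signal strength that suffices in Remark~\ref{select} to select all variables at once is necessary, up to a factor $\log n$, to decide on just one.

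\end{document}
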